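# Oracle Tuning of Multiple-Class Sparse Linear Discriminant Analysis without a Validation Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to tune penalized linear discriminant analysis with several Gaussian classes in high dimensions. We propose TAPIR (**T**uning by **A** **PI**votal **R**isk estimate), which corrects the training scores by a matrix of degrees of freedom and needs no validation set or refitting. For any convex penalty, covariance matrix and class means, it estimates the whole confusion matrix within $O(\sqrt{\log(np)/n})$, provided the fit passes an observable nondegeneracy check. For Lasso and group Lasso penalties, and class separations of constant order, the selected rule has excess misclassification rate at most $1+\varepsilon$ times that of the best such fit, plus $O(\log^2(np)/(\varepsilon n))$. We assume no sparsity, eigenvalue bound or strong convexity, and we do not require $p=O(n)$.

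## 1 Introduction

We study linear discriminant analysis (LDA) with $k+1$ classes $N(\mu^{(a)},\Sigma)$ in $\mathbb R^p$, $a=0,\dots,k$, and about $n$ samples per class. The Bayes rule depends on the directions $\beta_a^*=\Sigma^{-1}(\mu^{(a)}-\mu^{(0)})$. For large $p$ these directions are estimated with regularization (Cai and Liu, 2011; Fan et al., 2012; Mai et al., 2012, 2019), and the error of the classifier depends on a tuning parameter.

AdaLDA (Cai and Zhang, 2019) and PANDA (Fang et al., 2023) were designed to remove this dependence. Their tuning parameters involve no unknown quantities, and they attain the minimax rate for sparse directions and well-conditioned $\Sigma$. A parameter of the right order can still be far from the best one. In one experiment of Fang et al. (2023, Appendix B.1), the theoretical choice has error $0.244$, while tuning on an independent sample as large as the training set gives $0.207$.

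This leaves open whether the training data alone can select the tuning parameter as well as an oracle who knows the true misclassification rates. We show that they can for convex penalized LDA. This family includes the limiting case of PANDA that its experiments favor. Our results are as follows.

1. An explicit correction recovers the out-of-sample law of the discriminant scores, and hence the confusion matrix (Theorem 1).
2. Minimizing the corrected error gives an oracle inequality for the *excess* misclassification rate, with leading constant $1+\varepsilon$ and, for sparsity penalties, a remainder of order $1/n$ up to logarithms (Theorem 2).

The closest earlier work concerns generalized cross-validation (Craven and Wahba, 1979) in regression. For the Lasso with $p\asymp n$, it is analyzed by Miolane and Montanari (2021) for identity covariance and by Celentano et al. (2023) for well-conditioned covariance. Bellec (2023) treats convex penalties with $p=O(n)$, assuming strong convexity, $p<n$, or a sparse well-conditioned Lasso problem. Bellec (2025a) proves a one-sided bound without such structure and leaves the other side open. The matrix of degrees of freedom and the form of our covariance correction come from multi-task regression (Bellec and Romon, 2021; Tan et al., 2024), where similar restrictions are imposed. For two-class ridge LDA, Zollanvari and Dougherty (2015) give a consistent error estimate when $p\asymp n$.

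Our argument does not require the estimator to be stable under perturbations of the data. It rests instead on an inequality for expected determinants (Lemma 8).

**Paper Organization.** Section 2 gives the background and Section 3 the method. Section 4 states the results, which are proved in Section 5. Section 6 concludes. The lemmas are proved in Appendix A.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. We set $\|A\|_\Omega^2=\operatorname{tr}(A\Omega^{-1}A^\top)$ and $A^{s}=(A+A^\top)/2$. The operator $B\mapsto ABV$ is $A\otimes V$. The density of a matrix with independent $N(0,\Omega)$ rows is $\phi_\Omega$, and $\phi=\phi_I$. The standard normal distribution function is $\Phi$, and $W_2$ is the quadratic Wasserstein distance. The canonical basis of $\mathbb R^k$ is $e_1,\dots,e_k$, and $e_0=0$.

## 2 Background

### 2.1 Problem Setup

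We observe $n_a$ independent samples from $N(\mu^{(a)},\Sigma)$, where $\Sigma\succ0$. Put $n=\min_a n_a$ and $\nu=\sum_a n_a-k-1$. Let $\hat\mu^{(a)}$ be the class means and $\hat\Sigma$ the pooled covariance matrix with divisor $\nu$. Let $Z\in\mathbb R^{p\times k}$ have columns $z_a=\hat\mu^{(a)}-\hat\mu^{(0)}$, and put $Z^*=\mathbb EZ$ and $B^*=\Sigma^{-1}Z^*$. The Mahalanobis distance between classes $a$ and $b$ is $\Delta_{ab}$.

With equal priors, the misclassification rate of a rule $f$, conditionally on the training data, is
$$\mathcal R(f)=\frac1{k+1}\sum_{a=0}^k\mathbb P_{X\sim N(\mu^{(a)},\Sigma)}\{f(X)\ne a\}.$$
Its excess over the Bayes rule $f^*$ is $\mathcal E(f)=\mathcal R(f)-\mathcal R(f^*)$.

For a closed proper convex penalty $P$, penalized LDA computes
$$\hat B=(\hat\beta_1,\dots,\hat\beta_k)\in\arg\min_{B\in\mathbb R^{p\times k}}\ \tfrac12\operatorname{tr}(B^\top\hat\Sigma B)-\operatorname{tr}(B^\top Z)+P(B).\tag{1}$$
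With $\hat\beta_0=0$, it classifies by
$$\hat f(x)=\arg\max_{0\le a\le k}\ \hat\beta_a^\top\{x-(\hat\mu^{(0)}+\hat\mu^{(a)})/2\}=:\chi(\hat B^\top x).\tag{2}$$
The group Lasso $P(B)=\gamma\sum_i\|B_{i\cdot}\|$ gives the estimator of Mai et al. (2019). Entrywise Lasso, fused Lasso, ridge and nuclear norm penalties are also allowed.

### 2.2 The PANDA Method

For $k=1$, PANDA minimizes $\|\beta\|_1+c\tau^2$ subject to
$$\|\hat\Sigma\beta-Z\|_\infty\le\lambda\hat\sigma_{\max}(\tau+1),\qquad(\beta^\top\hat\Sigma\beta)^{1/2}\le\tau,$$
where $\hat\sigma_{\max}^2=\max_i\hat\Sigma_{ii}$. The error reported in Table 1 of Fang et al. (2023) decreases as $c$ grows.

The case $c=\infty$, in which only $\tau$ is minimized, is solved by (1). To see this, let $\hat\beta$ solve (1) with $P=\gamma\|\cdot\|_1$. Put $\hat\tau=(\hat\beta^\top\hat\Sigma\hat\beta)^{1/2}$ and $\lambda=\gamma/\{\hat\sigma_{\max}(\hat\tau+1)\}$. The optimality conditions make $(\hat\beta,\hat\tau)$ feasible. Any feasible pair with $\tau\le\hat\tau$ satisfies
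$$\hat\tau^2=Z^\top\hat\beta-\gamma\|\hat\beta\|_1\le\hat\beta^\top\hat\Sigma\beta\le\hat\tau\tau,$$
so $\hat\tau$ is minimal.

## 3 The TAPIR Method

Define the $k\times k$ matrix of degrees of freedom, and two quantities derived from it, by
$$\hat D_{ab}=\operatorname{tr}\Big(\hat\Sigma\,\frac{\partial\hat\beta_a}{\partial z_b}\Big),\qquad d=\operatorname{tr}\hat D,\qquad\hat K=I-\hat D/\nu .$$
By Lemma 7, almost surely a minimizer of (1), if one exists, is unique and differentiable in $Z$, and $\hat D$ is symmetric with $0\preceq\hat D\preceq\nu I$. For the entrywise Lasso, $\hat D$ is diagonal and lists the support sizes. For the group Lasso, the derivative is the inverse Hessian of (1) restricted to the nonzero rows.

For a new observation from class $a$, the score $\hat B^\top X$ has law $N(\hat B^\top\mu^{(a)},\hat B^\top\Sigma\hat B)$. We estimate this law by $N(\hat m_a,\hat Q)$, where
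$$\hat m_a=\hat B^\top\hat\mu^{(a)}-\frac{\nu}{n_a}(\hat K^{-1}-I)v_a,\qquad\hat Q=\hat K^{-1}\hat B^\top\hat\Sigma\hat B\,\hat K^{-1}.\tag{3}$$
Here $v_a=e_a$ for $a\ge1$ and $v_0=-\mathbf 1$. The estimated confusion matrix and error are
$$\hat\pi_{ab}=\mathbb P_{T\sim N(\hat m_a,\hat Q)}\{\chi(T)=b\},\qquad\hat{\mathcal R}=\frac1{k+1}\sum_a(1-\hat\pi_{aa}).$$
For two classes of size $n$ and the Lasso penalty, this is
$$\hat{\mathcal R}=\Phi\Big(-\frac{(1-d/\nu)\hat\beta^\top Z-2d/n}{2\hat\tau}\Big),\qquad d=\|\hat\beta\|_0 .$$

Fix a constant $R\ge2$. We call a fit *admissible* if $\hat B$ exists and
$$\hat K\succeq I/R,\qquad R^{-1}\le(e_a-e_b)^\top\hat Q(e_a-e_b)\le R\quad\text{for all }a\ne b.\tag{4}$$
This condition is checked on the training data. It discards fits that nearly exhaust the degrees of freedom, and fits whose scores collapse or explode.

Given nonrandom penalties $P_1,\dots,P_J$, such as a grid of Lasso levels, **TAPIR** computes each fit once. It returns the admissible rule $\hat f_{\hat\jmath}$ with the smallest $\hat{\mathcal R}_j$.

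## 4 Statistical Properties

We assume throughout that $\max_a n_a\le Rn$, and we write $L=\log(npJ)$. The constant $C$ depends only on $k$ and $R$. In particular, it does not depend on $p$, $\Sigma$, the means or the penalties.

**Theorem 1 (Risk Estimation).** *Suppose $n\ge CL$. With probability at least $1-(np)^{-1}$, every admissible fit satisfies, for all classes $a,b$,*
$$W_2\big(N(\hat m_a,\hat Q),\ N(\hat B^\top\mu^{(a)},\hat B^\top\Sigma\hat B)\big)\le C\sqrt{L/n},$$
$$\big|\hat\pi_{ab}-\mathbb P_{X\sim N(\mu^{(a)},\Sigma)}\{\hat f(X)=b\}\big|\le C\sqrt{L/n}.$$
*In particular, $|\hat{\mathcal R}-\mathcal R(\hat f)|\le C\sqrt{L/n}$.*

Up to the logarithm, this is the accuracy of an independent validation sample of size $n$. It is not enough for tuning in sparse problems, where excess risks can be much smaller than $n^{-1/2}$. The next theorem holds because the leading estimation error is common to all good fits and cancels when they are compared.

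**Theorem 2 (Misclassification Rate).** *Suppose $n\ge CL$ and $R^{-1}\le\Delta_{ab}^2\le R$ for all $a\neq b$. With probability at least $1-(np)^{-1}$, the following hold for every admissible $j$ and every $\varepsilon\in(0,1]$.*

*(a) For arbitrary convex penalties,*
$$\mathcal E(\hat f_{\hat\jmath})\le(1+\varepsilon)\,\mathcal E(\hat f_j)+C\,\frac{L/\varepsilon+\sqrt{L(d_j+d_{\hat\jmath})}}{n}.$$

*(b) If each penalty is a sum of norms of the rows of $B$, as for the Lasso, group Lasso and sparse group Lasso, then*
$$\mathcal E(\hat f_{\hat\jmath})\le(1+\varepsilon)\,\mathcal E(\hat f_j)+\frac{CL^2}{\varepsilon n}.$$

The comparator is trained on the full sample and may be chosen with knowledge of the population. Thus, in case (b), the ratio of TAPIR's excess risk to that of the best admissible fit tends to one whenever the latter is of larger order than $L^2/n$. By comparison, the standard guarantee for counting errors on an extra validation sample has remainder of order $(\log J/n)^{2/3}$ under the margin condition of this model (Massart and Nédélec, 2006).

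We next specialize to the sparse setting of Cai and Zhang (2019) and Fang et al. (2023).

**Corollary 3.** *Suppose the eigenvalues of $\Sigma$ lie in $[M^{-1},M]$, $B^*$ has at most $s$ nonzero rows, and $2/R\le\Delta_{ab}^2\le R/2$. Use the group Lasso with $\gamma=2^{-i}$, $0\le i\le\log_2n$. If $n\ge CsL$, then with probability at least $1-2(np)^{-1}$ some fit is admissible and*
$$\mathcal E(\hat f_{\hat\jmath})\le C(s+L)L/n.$$
*Here $C$ also depends on $M$.*

For two classes with $s\gtrsim L\asymp\log(p/s)$, this is the minimax rate of Cai and Zhang (2019).

## 5 Proofs of the Main Results

Put $r=\sqrt{L/n}$, which is smaller than any fixed constant that we need. The value of $C$ may change from line to line, and $O(x)$ denotes a term of norm at most $Cx$.

In Sections 5.1 and 5.2 we replace $X$ by $\Sigma^{-1/2}(X-\mu^{(0)})$, $B$ by $\Sigma^{1/2}B$, and $P$ by $P(\Sigma^{-1/2}\,\cdot)$. This preserves $\hat D$ and all the errors to be bounded. We may therefore assume $\Sigma=I$ and $\mu^{(0)}=0$.

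Then $\hat\Sigma=G^\top G/\nu$, where $G\in\mathbb R^{\nu\times p}$ is standard Gaussian and independent of the class means. The rows of $Z-Z^*$ are independent $N(0,\Lambda)$, with
$$\Lambda=\operatorname{diag}(1/n_1,\dots,1/n_k)+\mathbf 1\mathbf 1^\top/n_0.$$

### 5.1 Proof of Theorem 1

Let $U_0$ be an orthonormal basis of the column space of $Z^*$, and put $\Pi=U_0U_0^\top$. Write
$$\hat B=U_0A_0+U_1A_1,\qquad h=\|A_1\|_F=\|(I-\Pi)\hat B\|_F.$$
Here $U_1$ is a measurable function of $\hat B$ with $k_1=\min(k,p-\operatorname{rank}Z^*)$ orthonormal columns, all orthogonal to $U_0$. Set
$$G_0=GU_0,\quad G_1=GU_1,\quad S=G\hat B,\quad Z_1=U_1^\top Z,\quad\Omega=\Lambda+S^\top S/\nu^2 .$$
For $K\in\mathbb R^{k\times k}$ and $F\in\mathbb R^{k_1\times k}$, define
$$Y_K=A_1K+Z_1-G_1^\top S/\nu,\qquad G_F=G_1+SF^\top,\qquad\Gamma=F^\top A_1.$$
Finally, let $\delta(\cdot)$ be the Frobenius distance to the set
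$$\{\sqrt\nu\,O_1:\ O_1\in\mathbb R^{\nu\times k_1},\ O_1^\top O_1=I,\ O_1^\top G_0=0\}.$$

The next lemma is the main probabilistic step. The penalty appears in it only through the fit and $\hat K$.

**Lemma 4 (Pivotal inequality).** *Fix $P$ and $\alpha\in(0,1)$. With probability at least $1-\alpha$, if $\hat B$ exists, then simultaneously for all $V\succ0$, $K$ and $F$ with $K^s\succ0$ and $I+\Gamma^s\succ0$,*
$$\tfrac12\|Z_1-\nu F\Lambda\|_\Lambda^2+\tfrac18\delta(G_F)^2-\tfrac12\|Y_K-\nu F\Omega\|_\Omega^2+\nu\,\psi(V,K)\le C\log N+\log\frac1\alpha.\tag{5}$$
*Here*
$$\psi(V,K)=k-\operatorname{tr}(\hat K\log V)-\operatorname{tr}\{(V^{-1}+\Gamma)K\}+\log\det K^s+\log\det(I+\Gamma^s),$$
*and $N$ is the largest of $\nu$, $p$ and the norms of $\hat\Sigma$, $\hat B$, $Z-Z^*$, $V$, $V^{-1}$, $K$, $(K^s)^{-1}$, $F$ and $(I+\Gamma^s)^{-1}$.*

Let $\hat\mu$ be the grand mean of the samples and $\mu=\mathbb E\hat\mu$. Note that $\hat\mu$ is independent of $(Z,G)$. We apply Lemma 4 to each penalty with $\alpha=(4npJ)^{-1}$, together with standard Gaussian tail bounds. With probability at least $1-(2np)^{-1}$, every fit satisfies (5) and
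$$\begin{gathered}\|\hat\Sigma\|+\|Z-Z^*\|\le(np)^C,\\ \|G_0^\top G_0/\nu-I\|+\max_a\|\Pi(\hat\mu^{(a)}-\mu^{(a)})\|+\|U_1^\top(\hat\mu-\mu)\|\le Cr.\end{gathered}\tag{6}$$
The rest of the proof is deterministic. Fix an admissible fit. Since $S^\top S/\nu=\hat K\hat Q\hat K$ is bounded, the eigenvalues of $\nu\Lambda$ and $\nu\Omega$ lie in $[C^{-1},C]$.

**Choice of $F$.** Let $K_*$ maximize
$$\log\det K-\operatorname{tr}K-\|Y_K\|_\Omega^2/(2\nu)$$
over symmetric $K\succ0$. This function is strictly concave and tends to $-\infty$ at the boundary and at infinity. From now on take $F=Y_{K_*}\Omega^{-1}/\nu$. Stationarity and the definition of $F$ give
$$I+\Gamma^s=K_*^{-1},\qquad Y_K-\nu F\Omega=A_1(K-K_*).\tag{7}$$

**Bounds for $K_*$.** Let $t=\|K_*^{-1}\|$. Multiplying the first identity in (7) by $K_*$ and taking traces gives
$$k-\operatorname{tr}K_*=\nu^{-1}\operatorname{tr}\{Y_{K_*}\Omega^{-1}(Y_{K_*}-Y_0)^\top\},$$
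where $Y_0=Z_1-G_1^\top S/\nu$. Hence, by (6),
$$\operatorname{tr}K_*+\|Y_{K_*}\|_\Omega^2/(2\nu)\le k+\|Y_0\|_\Omega^2/(2\nu)\le(np)^C .$$
This bounds $K_*$ and $F$ by $(np)^C$. The identities $A_1=(Y_{K_*}-Y_0)K_*^{-1}$ and $G_0A_0=S-G_1A_1$ then give $\|\hat B\|\le(np)^C(1+t)$.

For a unit vector $u$, put $v=u^\top K_*u/u^\top\hat Ku$ and $V=I+(v-1)uu^\top$. Then
$$\psi(V,K_*)=(u^\top\hat Ku)(v-1-\log v).$$
Since $u^\top\hat Ku\ge1/R$, inequality (5) yields
$$v-1-\log v\le C\{L+\log(1+t)\}/n .$$
If $u$ is the bottom eigenvector of $K_*$, then $v\le R/t$, and the display forces $t\le C$. It then gives $v\le2$ for every $u$. Thus $C^{-1}I\preceq K_*\preceq2I$. In each application below, the right side of (5) is therefore at most $CL$.

**Three applications of (5).** First take $V=I$ and $K=K_*$. Then $\psi=0$, so
$$Z_1=\nu F\Lambda+O(r),\qquad G_F/\sqrt\nu=O_1+O(r),\tag{8}$$
for some $O_1$ with $O_1^\top O_1=I$ and $O_1^\top G_0=0$.

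Second, take $V=I$ and $K=K_*+E$, where $E$ is antisymmetric and $\|E\|_F=x\le1$. Then $\psi=-\operatorname{tr}(\Gamma E)$. Choosing $E$ proportional to $\Gamma-\Gamma^s$ and using (7) gives
$$x\|\Gamma-\Gamma^s\|_F\le C(h^2x^2+r^2).$$
Optimizing over $x$ yields
$$\|\Gamma-\Gamma^s\|_F\le C(hr+r^2).\tag{9}$$

Third, let $T$ be symmetric with $\|T\|_F=x\le1/2$. Take $V=(I+T)^2$ and $K=(I+T)K_*(I+T)$. Using $\Gamma^sK_*=I-K_*$, we find
$$\psi=2\operatorname{tr}\{(I-\hat K)\log(I+T)\}-2\operatorname{tr}\{(I-K_*)T\}-\operatorname{tr}(\Gamma^sTK_*T).$$
Put $\rho=\|K_*-\hat K\|_F$. We have $\log(I+T)\succeq T-T^2$ and $0\preceq I-\hat K\preceq(d/\nu)I$. Also $\|\Gamma^s\|\le C(d/n+\rho)$ by (7). Choosing $T$ proportional to $K_*-\hat K$ in (5) gives
$$x\rho\le Cx^2(h^2+d/n+\rho)+Cr^2 .$$
For $x$ below a small constant, the term in $\rho$ on the right can be absorbed. Optimizing over such $x$, and combining with (7) and (9), we obtain
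$$I+\Gamma=\hat K^{-1}+O(\eta),\qquad\eta:=(h+\sqrt{d/n})\,r+r^2.\tag{10}$$

**Covariance of the scores.** Define a perturbed population, which does not depend on the penalty, by
$$\tilde\mu^{(a)}=\mu^{(a)}+\Pi(\hat\mu^{(a)}-\mu^{(a)}),\qquad\tilde\Sigma=\Pi\hat\Sigma\Pi+I-\Pi .$$
The definitions give $S(I+\Gamma)=G_0A_0+G_FA_1$. By (8) and (10),
$$S\hat K^{-1}/\sqrt\nu=\big(G_0A_0/\sqrt\nu+O_1A_1\big)+O(\eta).\tag{11}$$
The left side has Gram matrix $\hat Q$. The term in parentheses has Gram matrix $\hat B^\top\tilde\Sigma\hat B$. Since $\tilde\Sigma\succeq I/2$ and $d\le k\nu$, it follows that $\|\hat B\|_F\le C(1+r\|\hat B\|_F)$. Hence
$$\|\hat B\|_F\le C,\qquad\eta\le Cr.\tag{12}$$

**Means of the scores.** By (8) and (10),
$$\hat B^\top(I-\Pi)(Z-Z^*)=A_1^\top Z_1=\nu(\hat K^{-1}-I)\Lambda+O(\eta).\tag{13}$$
Write $\hat\mu^{(a)}-\hat\mu=Zw_a$ with a nonrandom vector $w_a$. Computing the covariance of both sides with $Z$ gives $\Lambda w_a=v_a/n_a$. Therefore (3), (6) and (13) give $\hat m_a=\hat B^\top\tilde\mu^{(a)}+O(\eta)$.

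Now apply the transposes of the two matrices in (11) to one standard Gaussian vector. This coupling shows that
$$W_2\big(N(\hat m_a,\hat Q),\ N(\hat B^\top\tilde\mu^{(a)},\hat B^\top\tilde\Sigma\hat B)\big)\le C\eta.\tag{14}$$
By (6) and (12), replacing the perturbed population by the true one costs at most $Cr$. This proves the first claim.

**Confusion matrix.** We use the following elementary fact.

**Lemma 5.** *If $(\xi,\xi')$ is jointly Gaussian and $\operatorname{Var}\xi>0$, then*
$$\mathbb P(\xi\xi'\le0)\le C\{\mathbb E(\xi-\xi')^2/\operatorname{Var}\xi\}^{1/2}.$$

Two Gaussian laws have an optimal coupling that is jointly Gaussian. The value of $\chi$ is determined by the signs of the pairwise score differences, and (4) bounds their variances below. By Lemma 5, replacing $N(\hat m_a,\hat Q)$ by another Gaussian law changes $\hat\pi_{ab}$ by at most $C$ times the $W_2$ distance. The remaining claims follow. ∎

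### 5.2 Proof of Theorem 2

Let $p_a$ be the density of class $a$. Define the weight $w(x)=e^{\|\Pi x\|^2/8}\phi(x)$.

**Lemma 6.** *Suppose $R^{-1}\le\Delta_{ab}^2\le R$ for all $a\ne b$.*

*(i) Every rule $f$ satisfies $\int_{\{f\ne f^*\}}w\le C\sqrt{\mathcal E(f)}$.*

*(ii) If $f(x)=\arg\max_a(\beta_a^\top x+c_a)$ with $\beta_0=0$ and $\|B\|_F\le C$, then $\|(I-\Pi)B\|_F\le C\sqrt{\mathcal E(f)}$.*

Let $\tilde p_a$ and $\tilde{\mathcal R}$ be the class densities and the risk in the perturbed population. The densities $\tilde p_a$ and $p_a$ differ only in their factor on the range of $\Pi$, which has dimension at most $k$. By (6) and the mean value theorem, $|\tilde p_a-p_a|\le Crw$. Lemma 6(i) then gives, for every rule $f$,
$$|\tilde{\mathcal R}(f)-\tilde{\mathcal R}(f^*)-\mathcal E(f)|\le Cr\sqrt{\mathcal E(f)}.$$

For an admissible fit, (14) and Lemma 5 give $|\hat{\mathcal R}-\tilde{\mathcal R}(\hat f)|\le C\eta$. By (12) and Lemma 6(ii), $h\le C\mathcal E(\hat f)^{1/2}$. Together these bounds give
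$$\big|\hat{\mathcal R}-\tilde{\mathcal R}(f^*)-\mathcal E(\hat f)\big|\le C\Big\{r\sqrt{\mathcal E(\hat f)}+\frac{\sqrt{Ld}+L}{n}\Big\}.\tag{15}$$
The term $\tilde{\mathcal R}(f^*)$ is the same for all fits. The right side is at most $\varepsilon\mathcal E(\hat f)/3+C(L/\varepsilon+\sqrt{Ld})/n$. Part (a) follows from $\hat{\mathcal R}_{\hat\jmath}\le\hat{\mathcal R}_j$.

**Upper bound for $d$.** For part (b), let $\hat s$ be the number of nonzero rows of $\hat B$ in the original coordinates. Let $B^{(i)}$ keep only row $i$ of $\hat B$. For $|t|<1$, the subdifferential of $P$ is the same at $\hat B+tB^{(i)}$ as at $\hat B$. Hence $\hat B+tB^{(i)}$ solves (1) with $Z$ replaced by $Z+t\hat\Sigma B^{(i)}$.

The operator $(\partial\hat B/\partial Z)(\hat\Sigma\otimes I)$ therefore fixes $\hat s$ linearly independent vectors. By Lemma 7 its eigenvalues are nonnegative and its trace is $d$. Thus $\hat s\le d$.

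Return to the whitened coordinates. The columns of $(I-\Pi)\hat B$ lie in one of at most $p^{\hat s}$ fixed subspaces of dimension at most $\hat s$. A chi-square bound, with a union bound over all supports, shows that the left side of (13) is at most $Chr\sqrt{\hat s}$. This holds for all fits outside an event of probability $(2np)^{-1}$.

Since $d/\nu\le\operatorname{tr}(\hat K^{-1}-I)$, equation (13) gives $d/n\le C(hr\sqrt d+\eta)$. Solving for $d$,
$$d\le CL(1+nh^2)\le CL\{1+n\mathcal E(\hat f)\}.$$
The right side of (15) is now at most $\varepsilon\mathcal E(\hat f)/3+CL^2/(\varepsilon n)$, and part (b) follows. ∎

### 5.3 Proof of Corollary 3

We work in the original coordinates and exhibit one good admissible fit by standard Lasso arguments. With probability at least $1-(np)^{-1}$, the following hold.

- For some grid value $\gamma\asymp r$, every row of $Z-\hat\Sigma B^*$ has norm at most $\gamma/2$, and $\|\hat\mu^{(a)}-\mu^{(a)}\|_\infty\le Cr$. This follows from Bernstein's inequality.
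- Every principal submatrix of $\hat\Sigma$ of size at most $n/(CL)$ has norm at most $2M$. This follows from a union bound.
- For all $v$, $\|\hat\Sigma^{1/2}v\|\ge\frac14\|\Sigma^{1/2}v\|-9\sqrt{M\log p/\nu}\,\|v\|_1$. This is Theorem 1 of Raskutti et al. (2010), which fails with probability at most $c_1e^{-c_2\nu}$ for absolute constants $c_1,c_2>0$.

Let $H=B-B^*$, and let $\mathcal S$ be the row support of $B^*$. The objective at $B$ exceeds that at $B^*$ by at least
$$\tfrac12\operatorname{tr}(H^\top\hat\Sigma H)+\tfrac\gamma2\sum_{i\notin\mathcal S}\|H_{i\cdot}\|-\tfrac{3\gamma}2\sum_{i\in\mathcal S}\|H_{i\cdot}\|.$$
Where this is nonpositive, $\sum_i\|H_{i\cdot}\|\le4\sqrt s\|H\|_F$. The third property then gives
$$\|H\|_F^2+\operatorname{tr}(H^\top\hat\Sigma H)\le Cs\gamma^2.$$
So a minimizer exists and obeys this bound.

Each nonzero row $i$ of $\hat B$ has $\|(\hat\Sigma H)_{i\cdot}\|\ge\gamma/2$. By the second property, any $m\le n/(CL)$ such rows satisfy $m\gamma^2/4\le2MCs\gamma^2$. Hence $\hat s\le Cs$. A function has zero derivative almost everywhere on its zero set, so $d\le k\hat s$. It follows that $\hat K=I+O(s/n)$ and $\hat Q=B^{*\top}\Sigma B^*+O(r\sqrt s)$. The fit is therefore admissible.

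Let $\ell_{ab}=\log(p_a/p_b)$. The corresponding score difference in (2) is $\ell_{ab}+\xi_{ab}$, where $\xi_{ab}$ is affine and $\mathbb E_a\xi_{ab}^2\le Csr^2$ under class $a$. Since $p_a-p_b\le p_a\ell_{ab}$,
$$\mathcal E(\hat f)\le\sum_{a\ne b}\mathbb E_a\big[|\ell_{ab}|\,\mathbb 1\{|\ell_{ab}|\le|\xi_{ab}|\}\big].$$
Write $\xi_{ab}=\theta\ell_{ab}+\xi'$ with $\xi'$ independent of $\ell_{ab}$. Then $|\theta|\le1/2$ and $\mathbb E_a\xi'^2\le Csr^2$. The indicator forces $|\ell_{ab}|\le2|\xi'|$, and $\ell_{ab}$ has a bounded density. Hence $\mathcal E(\hat f)\le Csr^2$. Theorem 2(b) completes the proof. ∎

## 6 Conclusion and Discussion

In Gaussian LDA, the training scores and a $k\times k$ matrix of degrees of freedom determine the test performance of any admissible convex penalized fit. They do so accurately enough to match oracle tuning on the scale of the excess risk.

The results require Gaussian classes with a common covariance matrix and a finite family of nonrandom penalties. The oracle ranges only over fits that satisfy (4). The linear programming rule of Cai and Liu (2011), AdaLDA, and PANDA with finite $c$ are not of the form (1), and we make no claim about them.

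Several ingredients have precedents. Changing variables from the data to the estimator and its subgradient is the estimator augmentation of Zhou (2014), and a related Jacobian appears in Bellec (2025b). Asgari et al. (2025) use Kac–Rice formulas to obtain limits for smooth multi-index problems. The rank-one updates in Lemma 8 are inspired by the barrier method of Batson et al. (2012). Limiting risks of matrix-valued convex estimators, expressed through population parameters, are also available from message passing (Loureiro et al., 2021) and from a matrix Gaussian min-max theorem (arXiv:2612.44434).

## Appendix A. Proofs

### A.1 A Change of Variables

For $y\in\mathbb R^{p\times k}$, let $b(y)=\operatorname{prox}_P(y)$ and $q(y)=y-b(y)$. The map $y\mapsto(b,q)$ is a bijection onto the graph of $\partial P$. For almost every $y$, the derivative $\mathcal D$ of $b$ exists, is symmetric and satisfies $0\preceq\mathcal D\preceq I$. For an operator $\mathcal S$, put
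$$\mathcal J_y(\mathcal S)=\det(I-\mathcal D+\mathcal S\mathcal D)=\det(I-\mathcal D+\mathcal D^{1/2}\mathcal S\mathcal D^{1/2}).$$
The minimizers of (1) are the points $b(y)$ with $\zeta(y):=\hat\Sigma b(y)+q(y)=Z$.

**Lemma 7.** *Fix $G$. For almost every $Z$ such that (1) has a minimizer, there is exactly one solution $\hat y$ of $\zeta(y)=Z$, and $\hat B$ is differentiable at $Z$. Moreover, the following hold.*

*(i) The operator $(\partial\hat B/\partial Z)(\hat\Sigma\otimes I)$ has eigenvalues in $[0,1]$ and trace $d$. The matrix $\hat D$ is symmetric, and $0\preceq\hat D\preceq\nu I$.*

*(ii) For $V\succ0$, $\ \log\{\mathcal J_{\hat y}(\hat\Sigma\otimes V)/\mathcal J_{\hat y}(\hat\Sigma\otimes I)\}\ge\operatorname{tr}(\hat D\log V)$.*

*(iii) For $g\ge0$, $\ \mathbb E_Z[g(\hat y);\hat B\text{ exists}]=\int g(y)\,\phi_\Lambda(\zeta(y)-Z^*)\,\mathcal J_y(\hat\Sigma\otimes I)\,dy$.*

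*(iv) If $K^s\succ0$ and $\varrho$ is a probability density, then $\int\varrho(b(y)K+q(y))\,\mathcal J_y(I\otimes K^s)\,dy\le1$.*

*Proof.* The solution map of (1) is the subdifferential of a convex conjugate, so it is maximal monotone. Such a map is single-valued and differentiable at almost every point of its domain (Mignot, 1976). The area formula for the Lipschitz map $\zeta$ gives (iii). It also shows that, for almost every $Z$, $\mathcal D$ exists at $\hat y$ and
$$\mathcal M=I-\mathcal D+\mathcal D^{1/2}(\hat\Sigma\otimes I)\mathcal D^{1/2}$$
is invertible. The chain rule gives $\partial\hat B/\partial Z=\mathcal D^{1/2}\mathcal M^{-1}\mathcal D^{1/2}$.

Consider the operator on $\mathbb R^{\nu\times k}$ given by
$$\mathcal H=\nu^{-1}(G\otimes I)\mathcal D^{1/2}\mathcal M^{-1}\mathcal D^{1/2}(G^\top\otimes I).$$
It is symmetric, and $0\preceq\mathcal H\preceq I$ because $I-\mathcal D\succeq0$. The trace of its $(a,b)$ block is $\hat D_{ab}$. This proves (i).

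By Sylvester's identity, the ratio in (ii) equals $\det\{I-\mathcal H+\mathcal H^{1/2}(I\otimes V)\mathcal H^{1/2}\}$. Jensen's operator inequality for the logarithm bounds its logarithm below by $\operatorname{tr}\{\mathcal H(I\otimes\log V)\}=\operatorname{tr}(\hat D\log V)$.

For (iv), monotonicity of $\partial P$ makes $y\mapsto b(y)K+q(y)$ injective. Its Jacobian is $\mathcal J_y(I\otimes K)$. This is at least $\mathcal J_y(I\otimes K^s)$, since adding an antisymmetric matrix to a positive definite one cannot decrease the determinant. The area formula gives the claim. ∎

### A.2 A Determinant Inequality

For $V,K\succ0$, let $\kappa(V,K)=\operatorname{tr}(V^{-1}K)-k-\log\det(V^{-1}K)\ge0$.

**Lemma 8.** *Fix $y$ and a matrix $S_0\succeq0$ of rank at most $2k$. Let $W=\sum_{i\le m}x_ix_i^\top$, where $m<\nu$ and the $x_i$ are independent centered Gaussian vectors with covariance at most $I$. For all $V,K\succ0$,*
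$$\mathbb E\,\mathcal J_y\big((S_0+W/\nu)\otimes V\big)\le\nu^{3k^2}\big(1+\|S_0\|\|V\|\|K^{-1}\|\big)^{2k^2}e^{\nu\kappa(V,K)}\,\mathcal J_y(I\otimes K).$$

*Proof.* We replace the terms $x_ix_i^\top\otimes V$ by $I\otimes K$ one at a time. For $A\succeq0$ and $t\ge1$, put
$$\mathcal M=I-\mathcal D+\nu^{-1}\mathcal D^{1/2}(A\otimes V+tI\otimes K)\mathcal D^{1/2},\qquad\Psi(t,A)=\det\mathcal M,$$
$$\mathcal T=\nu^{-1}(I\otimes K^{1/2})\mathcal D^{1/2}\mathcal M^{-1}\mathcal D^{1/2}(I\otimes K^{1/2}).$$
Then $0\preceq\mathcal T\preceq I/t$. This bound comes from the terms already replaced, and it takes the place of strong convexity.

Let $\mathcal T_{ab}$ be the $p\times p$ blocks of $\mathcal T$, and put $\bar T=\sum_a\mathcal T_{aa}$. Then $\bar T\preceq(k/t)I$ and $\operatorname{tr}\bar T=\operatorname{tr}\mathcal T$. Set $H=K^{1/2}V^{-1}K^{1/2}$ and $N_x=(x^\top\mathcal T_{ab}x)_{a,b}\succeq0$.

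A positive definite $k\times k$ matrix $X$ satisfies $\det X\le e^{\operatorname{tr}X-k}$. With Sylvester's identity this gives, for $\theta\in(0,1]$,
$$\frac{\Psi(t,A+xx^\top)}{\Psi(t,A)}=\frac{\det(H+N_x)}{\det H}\le\theta^{-k}e^{\kappa(V,K)}\exp(\theta x^\top\bar Tx).$$
Take $1/\theta=1+(2k+1)/t$. Using $-\frac12\log(1-2u)\le u/(1-2u)$ and $\log(1+u)\ge u/(1+u)$, we get
$$\mathbb E\exp(\theta x^\top\bar Tx)\le\exp\Big(\frac{\operatorname{tr}\mathcal T}{1/\theta-2k/t}\Big)=\exp\Big(\frac{\operatorname{tr}\mathcal T}{1+1/t}\Big)\le\det(I+\mathcal T)=\frac{\Psi(t+1,A)}{\Psi(t,A)}.$$
Since $\theta^{-k}\le(1+1/t)^{3k^2}$, it follows that
$$\mathbb E\,\Psi(t,A+xx^\top)\le(1+1/t)^{3k^2}e^{\kappa(V,K)}\,\Psi(t+1,A).$$

The determinant in the lemma is at most $\Psi(1,\nu S_0+W)$. Applying the last display for $t=1,\dots,m$ bounds its expectation by $\nu^{3k^2}e^{\nu\kappa(V,K)}\Psi(\nu,\nu S_0)$.

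Finally, $\Psi(\nu,0)=\mathcal J_y(I\otimes K)$. With $\mathcal T\preceq I/\nu$ evaluated at $(t,A)=(\nu,0)$,
$$\Psi(\nu,\nu S_0)/\Psi(\nu,0)=\det\{I+\nu\mathcal T(S_0\otimes H^{-1})\}.$$
The perturbation has rank at most $2k^2$ and norm at most $\|S_0\|\|V\|\|K^{-1}\|$. This gives the remaining factor. ∎

### A.3 Proof of Lemma 4

We construct a nonnegative statistic with polynomially bounded mean and then apply a union bound.

**The statistic.** Fix $N\ge\max(\nu,p)$ and a nonrandom parameter $\vartheta=(V,K,F,\Omega',\Theta)$. We require $V,K^s,\Omega'\succ0$ and $\|V\|,\|(K^s)^{-1}\|\le2N$. The matrix $\Theta$ has the shape of $A_0$. Let $U=[U_0,U_1]$, let $U_2$ complete it to an orthonormal basis, and put
$$Y=b(\hat y)K+q(\hat y)-Z^*-U_0\Theta.$$
Then $U_1^\top Y=Y_K$ and $U_2^\top Y=U_2^\top q(\hat y)$.

On the event that $\hat B$ exists, $\|\hat\Sigma\|\le N$ and $\Omega\preceq\Omega'\preceq(1+1/p)\Omega$, define
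$$\Xi_\vartheta=\frac{\mathcal J_{\hat y}(\hat\Sigma\otimes V)}{\mathcal J_{\hat y}(\hat\Sigma\otimes I)}\,e^{-\nu\kappa(V,K^s)}\cdot\frac{\phi_{\Omega'}(U^\top Y)}{\phi_\Lambda(U^\top(Z-Z^*))}\cdot\frac{\phi(G_F)\,|\det(I+\Gamma)|^\nu}{\phi(G_1)}\,e^{\delta(G_F)^2/8}.$$
Off this event set $\Xi_\vartheta=0$.

**Upper bound for $\mathbb E\,\Xi_\vartheta$.** Apply Lemma 7(iii) and Tonelli's theorem. The first two denominators cancel, leaving the factor $\phi_\Lambda(U_2^\top\zeta(y))$. For fixed $y$, the matrices $U$, $A_0$, $A_1$ and $Y$ are nonrandom, and $G$ is standard Gaussian. We integrate in four steps.

1. Given $GU$, choose an orthogonal projection $\Pi'$ of rank $2k$ on $\mathbb R^\nu$ whose range contains the columns of $GU$. Put $S_0=G^\top\Pi'G/\nu$ and $W=G^\top(I-\Pi')G$. Given $(GU,\Pi'G)$, the matrix $W$ is a sum of $\nu-2k$ independent outer products of $N(0,U_2U_2^\top)$ vectors. Since $Wb(y)=0$, $\zeta(y)$ does not involve $W$. Weaken the condition $\|\hat\Sigma\|\le N$ to $\|S_0\|\le N$. By Lemma 8, the expectation over $W$ of $\mathcal J_y(\hat\Sigma\otimes V)e^{-\nu\kappa(V,K^s)}$ is then at most $N^C\mathcal J_y(I\otimes K^s)$. Now drop the condition on $S_0$.

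2. We have $U_2^\top\zeta=(GU_2)^\top S/\nu+U_2^\top Y$. Given $GU$, the first term has independent $N(0,S^\top S/\nu^2)$ rows. The conditional mean of $\phi_\Lambda(U_2^\top\zeta)$ is therefore $\phi_\Omega(U_2^\top Y)$. Under the condition on $\Omega'$, this is at most $e^{k/2}\phi_{\Omega'}(U_2^\top Y)$. Now drop that condition.

3. Given $G_0$, the map $G_1\mapsto G_F=G_1(I+A_1F^\top)+G_0A_0F^\top$ is affine with Jacobian $|\det(I+\Gamma)|^\nu$. So the last factor of $\Xi_\vartheta$ has mean at most $\mathbb E\,e^{\delta(G_1)^2/8}$. Let $G_\perp$ be the projection of $G_1$ orthogonal to the columns of $G_0$. Its polar decomposition gives
$$\delta(G_1)\le\|G_1-G_\perp\|_F+\|G_\perp^\top G_\perp-\nu I\|_F/\sqrt\nu.$$
Hence $\mathbb E[\delta(G_1)\mid G_0]\le C$. Since $\delta$ is 1-Lipschitz, Gaussian concentration gives $\mathbb E\,e^{\delta(G_1)^2/8}\le C$.

4. What remains is at most $N^C\int\phi_{\Omega'}(Y)\,\mathcal J_y(I\otimes K^s)\,dy$. By Lemma 7(iv) the integral is at most one.

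We conclude that $\mathbb E\,\Xi_\vartheta\le N^C$.

**Lower bound for $\log\Xi_\vartheta$.** Expanding the squares gives the identity
$$\|Z_1\|_\Lambda^2-\|Y_K\|_\Omega^2+\|G_1\|_F^2-\|G_F\|_F^2=\|Z_1-\nu F\Lambda\|_\Lambda^2-\|Y_K-\nu F\Omega\|_\Omega^2-2\nu\operatorname{tr}(\Gamma K).$$
Bound the ratio of Jacobians below by Lemma 7(ii). Also use $|\det(I+\Gamma)|\ge\det(I+\Gamma^s)$, which holds when $I+\Gamma^s\succ0$. This gives an explicit lower bound $\ell(\vartheta)$ for $\log\Xi_\vartheta$ on the defining event.

Take $\Omega'=\Omega$, and choose $\Theta$ so that $U_0^\top Y=0$. The ratio of Gaussian normalizing constants is at least $N^{-C}$. By the identity, $\ell(\vartheta)$ is then at least the left side of (5) minus $C\log N$.

**Uniformity.** For each power of two $N\ge\max(\nu,p)$, consider the permitted parameters with entries in $N^{-C_1}\mathbb Z\cap[-N^{C_1},N^{C_1}]$. There are at most $N^{CC_1}$ of them. Apply Markov's inequality and a union bound, with total failure probability $\alpha/N$ at scale $N$. With probability at least $1-\alpha$,
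$$\log\Xi_\vartheta\le CC_1\log N+\log(1/\alpha)$$
at every scale and every grid point.

Given the data and $(V,K,F)$, round the number $N$ in the lemma up to a power of two. The parameter chosen above has entries of size at most $N^C$. Within distance $N^{-C}$ of it, $\ell$ is $N^C$-Lipschitz, because all the matrices and inverses in $\ell$ have norm at most $N^C$. These constants do not depend on $C_1$. Also $\Omega\succeq\Lambda\succeq I/(CN)$.

For a sufficiently large constant $C_1$, there is therefore a grid point with $\Omega\preceq\Omega'\preceq(1+1/p)\Omega$ at which $\ell$ is smaller by at most one. This proves (5). ∎

### A.4 Proof of Lemma 5

After scaling, write $\xi=g-t$ and $\xi'=(1+\theta)g-t+\omega$, where $g\sim N(0,1)$ and $\omega$ is independent of $g$. Then $\mathbb E(\xi-\xi')^2=\theta^2+\mathbb E\omega^2$, and we may assume $|\theta|\le1/2$. The probability in the lemma is
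$$\mathbb E\Big|\Phi(t)-\Phi\Big(\frac{t-\omega}{1+\theta}\Big)\Big|.$$
Since $\phi(x)$ and $x\phi(x)$ are bounded, this is at most $C(|\theta|+\mathbb E|\omega|)$. ∎

### A.5 Proof of Lemma 6

(i) Let $\operatorname{gap}(x)=\min_{a\ne b}|p_a(x)-p_b(x)|$. Then $\int_{\{f\ne f^*\}}\operatorname{gap}\le(k+1)\mathcal E(f)$. For $t>0$ it follows that
$$\int_{\{f\ne f^*\}}w\le\int_{\{\operatorname{gap}\le tw\}}w+\frac{(k+1)\mathcal E(f)}t .$$
The function $\ell_{ab}=\log(p_a/p_b)$ is affine in $\Pi x$, with slope $\Delta_{ab}\ge R^{-1/2}$. Moreover,
$$|p_a-p_b|\ge\min(p_a,p_b)|\ell_{ab}|\ge C^{-1}e^{-C\|\Pi x\|}\phi(x)|\ell_{ab}|.$$
So $\operatorname{gap}\le tw$ implies $|\ell_{ab}|\le Cte^{\|\Pi x\|^2/6}$ for some pair $a\ne b$. Summing the volumes of these slabs over the shells $m\le\|\Pi x\|<m+1$ gives
$$\int_{\{\operatorname{gap}\le tw\}}w\le Ct\sum_{m\ge0}(m+1)^ke^{(m+1)^2/6-3m^2/8}\le Ct .$$
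Optimizing over $t$ proves (i).

(ii) Let $h=\|(I-\Pi)B\|_F>0$. Let $\pi$ be the standard Gaussian measure of $\{f\ne f^*\}$. By (i), it suffices to show $h\le C\pi$.

The Bayes region of class $a$ contains $\{x:\|\Pi x-\mu^{(a)}\|<R^{-1/2}/2\}$. Its standard Gaussian measure is therefore at least a constant $c_0>0$. Since $h\le C$, we may assume $\pi\le c_0/4$.

Let $u$ be the unit vector along the longest column of $(I-\Pi)B$. The $k+1$ numbers $\beta_a^\top u$ have range at least $h/\sqrt k$. So there is a nonempty proper set $\mathcal C$ of classes with
$$(\beta_a-\beta_b)^\top u\ge h':=h/k^{3/2}\qquad\text{for all }a\in\mathcal C,\ b\notin\mathcal C.$$
Define
$$g(x)=\max_{a\in\mathcal C}(\beta_a^\top x+c_a)-\max_{b\notin\mathcal C}(\beta_b^\top x+c_b).$$
This function is $C$-Lipschitz and increases along $u$ at rate at least $h'$.

Write a standard Gaussian vector as $X'+tu$, with $X'\perp u$. The rule $f^*$ depends only on $X'$. If $g(X')\ge0$ and $f^*(X')\notin\mathcal C$, then $f\ne f^*$ for all $t>0$. Hence $\mathbb P\{g(X')<0\}\ge c_0-2\pi\ge c_0/2$. In the same way, $\mathbb P\{g(X')>0\}\ge c_0/2$. The Gaussian isoperimetric inequality now gives
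$$\mathbb P\{0<g(X')\le h'\}\ge h'/C.$$
On this event, $f\in\mathcal C$ for $t>1$ and $f\notin\mathcal C$ for $t<-1$. Thus $f\ne f^*$ with conditional probability at least $\Phi(-1)$, and $\pi\ge h/C$. ∎
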